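# When Safety Does Not Need a Disturbance Bound: A Converse Barrier Theorem and Its Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reciprocal terms allow some robust control barrier functions (CBFs) to enforce safety without a disturbance bound. This paper determines when the bound can be dropped for locally Lipschitz control-affine systems with unconstrained inputs. Safety here means that, at each disturbance level, the input is uniformly bounded and the state stays in a compact subset of the safe set. We prove that a causal controller can achieve this without the bound if and only if a reciprocal-type, possibly nonsmooth, barrier exists. If the safe set is open and the input and disturbance directions span the state space, one locally Lipschitz barrier and one event-triggered state feedback cover all such initial states. For any semialgebraic family of known-bound invariant sets with rational data, it is decidable whether nesting its members removes the bound, and if it does, inputs polynomial in the disturbance size suffice. The unrestricted problem is $\Sigma^1_1$-hard, already for double integrators with semialgebraic safe sets. In one instance polynomial inputs suffice when the bound is known, and safety is possible without it, but only with inputs that outgrow every computable function.

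## I. Introduction

Control barrier functions turn state constraints into input constraints that can be enforced by online optimization [1]. Their robust versions usually start from a known disturbance bound [2]. For a given bound, the largest safe set is described by differential games [3] and by the associated barrier-value functions [4]. Input-to-state safe designs handle unmatched disturbances [5], but in general guarantee only an enlarged set.

Wang, Xiao and Zhang [6] recently treated non-differentiable unmatched disturbances in two steps. They first constructed a knowledge-based disturbance rejection CBF (DRCBF), which uses the bound. They then replaced the bound by a function of the state that diverges at the boundary. Reciprocal terms also appear in [7], and in prescribed performance and funnel control [8], [9]. These results are sufficient conditions, which assume either a special structure or the feasibility of a barrier inequality.

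This leaves three questions open. Can a problem that is solvable for every known bound also be solved without the bound? If it can, does a reciprocal barrier exist? How much more input is needed?

The closest precedents are the nested stable bridges of Ganebnyi, Kumkov and Patsko [10], used in finite-horizon linear games with an unknown disturbance level, and the converse theorem of Bacciotti and Mazzi [11] for bounded-input bounded-state stability of uncontrolled systems. We use the nesting idea of these works, together with standard tools from differential games [3], [12]. The contributions are the following.

1. We introduce the self-compensated DRCBF (sDRCBF). Its existence is necessary and sufficient for safety without the bound, in the uniform sense of Definition 1. No relative degree or triangular structure is assumed (Theorem 1).
2. For open safe sets and under a rank condition, we identify the largest set that can be kept safe without the bound as a greatest fixed point of the known-bound problem. One state feedback serves this whole set (Theorems 2 and 3).
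3. For semialgebraic knowledge-based designs, we decide whether nesting removes the bound. When it does, a polynomial input bound is achievable (Theorem 4).
4. No such procedure exists in general, and the cost of removing the bound can exceed every computable function (Theorem 5 and Corollary 2). Undecidability is familiar in control [13]. Here it is caused by the missing bound alone, since every instance is solvable with polynomial inputs when the bound is known.

***Notations:*** The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the essential supremum norm of a signal. For compact $S$, let $S^r=\{x:\operatorname{dist}(x,S)\le r\}$. A vector $\nu$ is a (proximal) *normal* to $S$ at $x\in S$ if $\nu^\top(s-x)\le c\|s-x\|^2$ for some $c$ and all $s\in S$ near $x$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities.

## II. Preliminaries and Problem Formulation

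### A. Safety with a Known Bound

Consider the system
$$\dot x=f(x)+g(x)u+h(x)d,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^p$, $d\in\mathbb R^q$, and $f,g,h$ are locally Lipschitz. Disturbances are measurable and essentially bounded. The safe set is $\mathscr C\subset\mathbb R^n$.

**Definition 1.** A *controller* for an initial state $x_0$ assigns a measurable, locally bounded input to each disturbance. It must be causal: disturbances that agree almost everywhere on $[0,t]$ give inputs that do. It is *$D$-safe in $\Omega$* if there are a compact $X\subset\Omega$ and a number $M$ such that, whenever $\|d\|_\infty\le D$, the solution stays in $X$ for all $t\ge0$ and $\|u\|_\infty\le M$.

This includes well-posed static, adaptive and observer-based feedback, and even controllers that measure $d$. Define
$$H_{D,M}(x,\nu)=\nu^\top f(x)-M\|g(x)^\top\nu\|+D\|h(x)^\top\nu\|.$$

**Definition 2.** A nonempty compact set $S$ is *$(D,M)$-invariant* if $H_{D,M}(x,\nu)\le0$ for every $x\in S$ and every normal $\nu$ at $x$. It is *$D$-invariant* if this holds for some $M$.

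On a smooth boundary, this is the worst-case CBF inequality.

**Lemma 1.**

(i) If $S$ is $(D,M)$-invariant, each $x_0\in S$ has a controller that keeps $x\in S$ and $\|u\|_\infty\le M$ whenever $\|d\|_\infty\le D$.

(ii) If a controller is $D$-safe with input bound $M$, the closure $R$ of the set of states it reaches under $\|d\|_\infty\le D$ is $(D,M)$-invariant.

(iii) Finite unions of $D$-invariant sets are $D$-invariant.

*Proof.* Statement (i) is the discriminating domain theorem of [3], applied after cutting off $f,g,h$ away from $S$. Its convexity hypothesis holds because (1) is affine in $u$.

For (ii), suppose $H_{D,M}(x,\nu)=2\kappa>0$ for a normal $\nu$ to $R$ at $x$. Choose $\bar d$ maximizing $\nu^\top h(x)\bar d$ over $\|\bar d\|\le D$. Take reached states $x_k\to x$, and continue the corresponding disturbances by $\bar d$. By causality, the continued trajectories start at $x_k$, and they stay in $R$. After a small fixed time $t$, and for large $k$, they satisfy
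$$\nu^\top(x_k(t)-x_k)\ge\kappa t,\qquad \|x_k(t)-x_k\|\le Lt,$$
where $L$ bounds the speed. Letting $k\to\infty$ in the definition of a normal gives $\kappa t\le cL^2t^2$, which is false for small $t$.

For (iii), a normal to a union at $x$ is normal to every member containing $x$. ∎

### B. Problem Formulation

Let $\mathscr K_D(\Omega)$ be the set of states that have a $D$-safe controller in $\Omega$, and put
$$\mathscr K(\Omega)=\bigcap_{D>0}\mathscr K_D(\Omega),\qquad \mathscr K=\mathscr K(\mathscr C).$$
Let $\mathscr F$ be the set of states that have a single controller which is $D$-safe in $\mathscr C$ for every $D$. Thus $\mathscr F\subset\mathscr K$, and the bound is indispensable exactly on $\mathscr K\setminus\mathscr F$.

**Problem 1.** Characterize $\mathscr F$, construct a safe feedback on it, and determine when a knowledge-based design can be converted into one that does not use the bound.

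Some results use the following condition.

**Assumption 1.** The set $\mathscr C$ is open, and $[\,g(x)\ \ h(x)\,]$ has rank $n$ on $\mathscr C$.

**Remark 1.** The rank condition holds, for instance, when every state equation has its own disturbance, as in the cruise control model of [6]. It does not restrict the relative degree of the constraint.

## III. Self-compensated DRCBF

### A. Motivating Example

Consider a cruise control system with a timer $s$:
$$\dot y=w+d,\qquad \dot w=u,\qquad \dot s=-s.\tag{2}$$
Here $y$ is the gap in excess of the safe distance and $w$ is the relative speed. We require $y>0$ at all times. A minimum-speed rule also requires $w<1$ while $1\le s\le2$. Let $y(0)>0$ and $s(0)>2$, so that the rule applies on an interval $[t_1,t_2]$ of length $\ln2$, with $t_1>0$.

If $D$ is known, choose a Lipschitz $w$ that vanishes on $[t_1,t_2]$ and makes $y(0)+\int_0^tw-Dt$ positive on $[0,t_1]$ and at least $3D+1$ at $t_1$. After $t_2$, the feedback $u=-2w-(y-y(t_2))$ keeps $|y-y(t_2)|\le2D$. Hence the initial state lies in $\mathscr K$.

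If $D$ is unknown, let $d=0$ until $t_1$. The controller produces some finite gap $Y$. The continuation $d=-2-Y/\ln2$ then forces a violation. The initial state is therefore not in $\mathscr F$, and no reciprocal term or observer can replace the bound.

### B. Self-compensated DRCBF

The example suggests that invariant sets for different bounds must be compatible. A *chain* is a sequence $S_1\subset S_2\subset\cdots\subset\mathscr C$ in which $S_j$ is $(D_j,M_j)$-invariant, both parameters are nondecreasing, and $D_j\to\infty$. It is *strict* if $S_j\subset\operatorname{Int}S_{j+1}$ for all $j$.

**Definition 3 (sDRCBF).** A function $\Gamma:\Omega\to[0,\infty)$, with $\Omega\subset\mathscr C$, is a *self-compensated DRCBF* if every nonempty sublevel set $\{\Gamma\le D\}$ is compact and $D$-invariant.

Compactness makes $\Gamma$ diverge along every sequence that leaves all compact subsets of $\Omega$. Where $\Gamma$ is smooth with nonzero gradient, the invariance condition reads
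$$\min_{\|u\|\le M(\Gamma)}\{L_f\Gamma+L_g\Gamma\,u\}+\Gamma\,\|L_h\Gamma\|\le0,$$
with $L_f,L_g,L_h$ the Lie derivatives. The barrier itself thus takes the place of the disturbance bound.

**Theorem 1.** For system (1) and any $\mathscr C$, the following are equivalent:

(a) $x_0\in\mathscr F$;

(b) $x_0$ lies in the first set of a chain;

(c) $x_0$ lies in the domain of an sDRCBF.

The controller obtained from (b) satisfies $x(t)\in S_j$ and $\|u\|_\infty\le M_j$ whenever $\|d\|_\infty\le D_j$.

*Proof.* Given (a), the closed reachable sets of the one controller for $D=1,2,\dots$ are nested. They form a chain by Lemma 1(ii).

Given (b), put $t_0=0$ and
$$t_j=\sup\{t:\|d\|\le D_j\text{ a.e. on }[0,t]\}.$$
On $[t_{j-1},t_j)$, use the controller of Lemma 1(i) for $S_j$. Start it at $x(t_{j-1})$, which lies in $S_j$ by nesting, and feed it the projection of $d$ onto the ball of radius $D_j$. This rule is causal, since $\min(t_j,t)$ depends only on $d$ on $[0,t]$. If $\|d\|_\infty\le D_j$, then $t_j=\infty$. This gives the stated bounds and (a).

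To obtain (c) from (b), pass to a subsequence with $D_j\ge j$ and set $\Gamma(x)=\min\{j:x\in S_j\}-1$. Conversely, the sublevel sets of an sDRCBF at the levels $\Gamma(x_0)+j$ form a chain. ∎

This barrier may be discontinuous, and it depends on $x_0$. The next two lemmas remove both defects under Assumption 1. On each compact subset of $\mathscr C$, that assumption gives $\kappa>0$ with
$$\|g^\top\nu\|+\|h^\top\nu\|\ge\kappa\|\nu\|.\tag{3}$$

**Lemma 2.** Let Assumption 1 hold, let $S\subset\mathscr C$ be $(D',M)$-invariant, and let $0\le D<D'$. There are $r,\varepsilon>0$ such that
$$H_{D,M+1}\Big(x,\frac{x-s}{\|x-s\|}\Big)\le-\varepsilon\tag{4}$$
whenever $x\in S^r\setminus S$ and $s$ is a nearest point of $S$ to $x$. Moreover, $S^\rho$ is $(D,M+1)$-invariant for $0\le\rho\le r$.

*Proof.* The unit vector $\nu$ in (4) is normal to $S$ at $s$. By (3), $H_{D,M+1}(s,\nu)\le-\kappa\min(1,D'-D)$. Uniform continuity gives (4). For $\rho>0$, a nonzero normal to $S^\rho$ at $x$ is also normal to the ball of radius $\rho$ about $s$. It is therefore a positive multiple of $\nu$. ∎

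The radius in Lemma 2 may shrink along a chain, so thickening every member can destroy the nesting. Instead we thicken one member locally, where the input acts across its boundary.

**Lemma 3.** Under Assumption 1, $\mathscr F$ is open.

*Proof.* Let $(S_j)$ be a chain with $x_0\in S_1$. Choose a closed ball $B\subset\mathscr C$ of radius $\rho$ about $x_0$, and take $\kappa$ from (3) on $B$. Fix $i$ with $\kappa D_i\ge1+\max_B\|f\|$. For a normal $\nu$ to $S_i$ at $s\in B$, the inequalities (3) and $H_{D_i,M_i}\le0$ give
$$\|g(s)^\top\nu\|\ge c\|\nu\|,\qquad c=(M_i+D_i)^{-1}.\tag{5}$$

Let $r(s)=\eta(\rho^2-\|s-x_0\|^2)$. Let $Q$ be the union of the closed balls of radius $r(s)$ about the points $s\in S_i\cap B$. For small $\eta>0$, it is a compact neighborhood of $x_0$ in $\mathscr C$. It suffices to show that $S_j\cup Q$ is $D_j$-invariant for all $j\ge i$.

Let $\nu$ be a unit normal to this union at $x$. If $x\in S_j$, the required inequality is inherited from $S_j$. Otherwise $\nu$ is normal to one of the balls, so $x=s+r(s)\nu$ with $r(s)>0$. For $s'\in S_i$ near $s$, the point $s'+r(s')\nu$ belongs to $Q$. Hence
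$$\nu^\top(s'-s)+r(s')-r(s)\le O(\|s'-s\|^2),$$
so $\nu+\nabla r(s)$ is normal to $S_i$ at $s$.

Now $\|\nabla r(s)\|\le2\eta\rho$ and $\|x-s\|\le\eta\rho^2$. For small $\eta$, chosen independently of $j$, inequality (5) therefore gives $\|g(x)^\top\nu\|\ge c/2$. Thus $H_{D_j,M}(x,\nu)\le0$ at all such points once $M$ is large enough. ∎

**Theorem 2.** Under Assumption 1, $\mathscr F$ is the largest open set $\Omega\subset\mathscr C$ satisfying
$$\mathscr K(\Omega)=\Omega.\tag{6}$$
If $\mathscr F$ is nonempty, it is the union of a strict chain and the domain of a locally Lipschitz sDRCBF.

*Proof.* A tail of a chain is a chain, so all sets of a chain lie in $\mathscr F$. Theorem 1 and Lemma 1(i) then give $\mathscr K(\mathscr F)=\mathscr F$. Lemma 3 gives openness.

Let $\Omega\subset\mathscr C$ be a nonempty open solution of (6). By Lemmas 1(ii) and 2, for every $D$, each point of $\Omega$ is interior to a $D$-invariant subset of $\Omega$. By Lemma 1(iii), so is each compact subset of $\Omega$. We can therefore choose a strict chain that exhausts $\Omega$, with $D_j=j+1$. Hence $\Omega\subset\mathscr F$.

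Apply this construction to $\Omega=\mathscr F$. Take $r_j$ from Lemma 2 with $D=j$, small enough that $S_j^{r_j}\subset S_{j+1}$, and define
$$\Gamma(x)=\sum_{j\ge1}\min\{1,\operatorname{dist}(x,S_j)/r_j\}.$$
The sum is locally finite on $\mathscr F$, so $\Gamma$ is locally Lipschitz. For $0\le t<1$, its sublevel set at $j-1+t$ is $S_j^{tr_j}$, which is $j$-invariant. ∎

**Remark 2.** Start from $\mathscr C$ and iterate $\Omega\mapsto\operatorname{Int}\mathscr K(\Omega)$, taking the interior of the intersection at limit ordinals. Every iterate contains $\mathscr F$. A decreasing transfinite sequence of open sets stabilizes at a countable ordinal, and by Theorem 2 the limit is $\mathscr F$.

**Corollary 1.** Under Assumption 1, $\mathscr F=\mathscr K$ if and only if $\mathscr K$ is open and satisfies (6). This is the case if either

(i) $\mathscr C$ is bounded and the rank condition holds on its closure, or

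(ii) system (1) is linear and $\mathscr C$ is convex.

*Proof.* The equivalence follows from Theorem 2. In case (i), for large $D$, the argument for (5) applies at all normals of any $D$-invariant subset of $\mathscr C$. Such a set is invariant for every bound, and so forms a constant chain.

In case (ii), we may assume that some $x_*\in\mathscr K$ exists. The set $\Omega=\bigcup_{D>0}\mathscr K_D(\mathscr C)$ is open by Lemmas 1 and 2. Write any $x\in\Omega$ as $(1-\lambda)x'+\lambda x_*$, with $x'\in\Omega$ and $0<\lambda<1$. Form the same combination of a safe undisturbed trajectory from $x'$ and the response to $d/\lambda$ of a $(D/\lambda)$-safe controller for $x_*$. This is $D$-safe. Thus $\mathscr K=\mathscr K_D(\mathscr C)=\Omega$ for all $D>0$. All $D$-invariant subsets of $\mathscr C$ lie in this set, which gives (6). ∎

### C. Optimal Control with sDRCBF

The controller of Theorem 1 measures $d$. An event-triggered form of extremal aiming [12] avoids this.

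Let Assumption 1 hold, and let $(S_j)$ be a strict chain with $D_1\ge1$. Take $r_j,\varepsilon_j$ from Lemma 2 with $D=D_j-1$, reducing $r_j$ so that $S_j^{2r_j}\subset S_{j+1}$. At an update with state $\hat x$, let $j$ be the least index with $\hat x\in S_j^{r_j}$. Let $s$ be a nearest point of $S_j$. For a continuous convex cost $J$, solve
$$\begin{aligned}\min_{\|u\|\le M_j+1}\quad&J(u)\\ \text{s.t.}\quad&\nu^\top\big(f(\hat x)+g(\hat x)u\big)+(D_j-1)\|h(\hat x)^\top\nu\|\le-\varepsilon_j,\end{aligned}\tag{7}$$
where $\nu=(\hat x-s)/\|\hat x-s\|$. The last constraint is omitted if $\|\hat x-s\|<r_j/2$. Hold the input until $\|x-\hat x\|=\delta_j$, and then update.

**Theorem 3.** In this setting, there are thresholds $\delta_j>0$ with the following property. If $x(0)\in S_i$ and $\|d\|_\infty\le D_i-1$, then (7) is feasible at every update, $x(t)\in S_i^{r_i}$ for all $t\ge0$, and $\|u\|_\infty\le M_i+1$. The times between updates have a positive lower bound. With the chain of Theorem 2, this one feedback is safe from every state of $\mathscr F$.

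*Proof.* Feasibility follows from (4). By uniform continuity, we can choose $\delta_j\le r_j/4$ so that the constraint in (7), when imposed, implies
$$(x-s)^\top\big(f(x)+g(x)u+h(x)d\big)\le0$$
for $\|x-\hat x\|\le\delta_j$ and $\|d\|\le D_j-1$.

Consider an update with $\hat x\in S_i^{r_i}$, so that $j\le i$. Until the next update, the following hold.

- If $j<i$, the state stays in $S_j^{2r_j}\subset S_i$.
- If $j=i$ and the constraint is omitted, it stays within $3r_i/4$ of $S_i$.
- If $j=i$ and the constraint is imposed, $\|x-s\|$ does not increase.

Hence the state stays in $S_i^{r_i}$. Its speed is bounded there, and it travels at least $\min_{j\le i}\delta_j$ between updates. ∎

## IV. Removing the Disturbance Bound

### A. Semialgebraic Designs

A knowledge-based barrier is usually a formula with tunable parameters. We now ask whether these parameters can be scheduled so that the bound is no longer needed.

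**Definition 4.** A *semialgebraic design* is a family of $(D_\theta,M_\theta)$-invariant sets $S_\theta\subset\mathscr C$, indexed by $\theta\in\Theta\subset\mathbb R^k$. The set $\Theta$, the functions $D_\theta,M_\theta$, and the relation $x\in S_\theta$ must be semialgebraic.

For polynomial dynamics and semialgebraic $\mathscr C$, one such design consists of all invariant subsets of $\mathscr C$ described by a given number of polynomials of a given degree.

Let $\theta\prec\theta'$ mean $S_\theta\subset S_{\theta'}$. A *schedule from $x_0$* is a sequence $\theta_1\prec\theta_2\prec\cdots$ with $x_0\in S_{\theta_1}$ and $D_{\theta_j}\to\infty$. We only use that $\prec$ is semialgebraic and transitive. The results therefore also hold for the strict relation $S_\theta\subset\operatorname{Int}S_{\theta'}$ needed in Theorem 3.

A schedule is an infinite object, so quantifier elimination does not apply directly. We use two results from model theory. Real closed fields $R\subsetneq R^*$ form a *tame pair* if every element of $R^*$ that is bounded in absolute value by an element of $R$ is infinitely close to an element of $R$. This is automatic for $R=\mathbb R$.

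- **(F1)** [14] If $R^*$ is a real closed extension of $\mathbb R$, the intersection of $\mathbb R^k$ with a semialgebraic subset of $(R^*)^k$ is semialgebraic.
- **(F2)** [15] The first-order theory of tame pairs is complete. It remains complete when $R$ is required to extend $\mathbb R$ and all real numbers are named by constants.

Without the constants, this theory is recursively axiomatized, so it is decidable.

**Theorem 4.** Consider a semialgebraic design.

(i) If its data and $x_0$ are rational, an algorithm decides whether a schedule from $x_0$ exists.

(ii) Any schedule from $x_0$ can be replaced by one with the same union of sets and of the form $\theta(t_j)$, where $\theta(\cdot)$ is a semialgebraic curve and $t_{j+1}=t_j^N$ for an integer $N$. The resulting controller does not use the bound, and satisfies $\|u\|_\infty\le C(1+\|d\|_\infty)^C$ for some $C$.

*Proof.* Let $R=\mathbb R$, and let $R^*$ be a nonprincipal ultrapower of $\mathbb R$ over $\mathbb N$. For $\theta^*\in\Theta(R^*)$, put
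$$I=\{\theta\in\Theta(R):x_0\in S_\theta,\ \theta\prec\theta^*\}.$$
Let $\Psi$ be the following first-order sentence about the pair: for some $\theta^*$, the set $I$ is nonempty, and for all $\theta\in I$ and $D\in R$ there is $\theta'\in I$ with $\theta\prec\theta'$ and $D_{\theta'}\ge D$.

If $\Psi$ holds, successive choices give a schedule. Conversely, given a schedule, let $\theta^*$ be the class of the sequence $(\theta_j)$. By Łoś's theorem and transitivity,
$$I=\{\theta:x_0\in S_\theta,\ \theta\prec\theta_j\text{ for some }j\},\tag{8}$$
so $\Psi$ holds. Since $\Psi$ is decidable by (F2), this proves (i).

For (ii), the set (8) is semialgebraic by (F1). Fix a formula for it with real coefficients. Every $\theta_j$ satisfies this formula, and hence so does $\theta^*$. The pair therefore satisfies the following sentence: some $\theta^*\in I(R^*)$ has $D_{\theta^*}$ larger than every element of $R$, and $\theta\prec\theta^*$ for all $\theta\in I(R)$.

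By (F2), this sentence also holds when $R^*$ is the real closed field of germs at $+\infty$ of semialgebraic functions. We obtain a semialgebraic curve $\theta(t)\in I$ such that $D_{\theta(t)}\to\infty$, and such that each $\theta\in I$ satisfies $\theta\prec\theta(t)$ for all large $t$. (Cofinal curves in definable directed sets are studied in general in [16].) By (8), the union of the sets is unchanged.

Semialgebraic functions of one variable are eventually zero or asymptotic to a multiple of a rational power. Apply this to $D_{\theta(t)}$, to $M_{\theta(t)}$, and to the threshold beyond which $\theta(t)\prec\theta(t')$. We obtain $N\ge2$ and $t_1>1$ such that, for $t\ge t_1$,
$$D_{\theta(t)}\ge t^{1/N},\qquad M_{\theta(t)}\le t^N,\qquad\theta(t)\prec\theta(t^N).$$
The sets $S_{\theta(t_j)}$ thus form a chain with parameters $(t_j^{1/N},t_j^N)$. Let $j$ be the least index with $\|d\|_\infty\le t_j^{1/N}$. If $j>1$, then $\|d\|_\infty>t_j^{1/N^2}$. Theorem 1 now gives $\|u\|_\infty\le\max\{t_1^N,\|d\|_\infty^{N^3}\}$. ∎

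### B. The Unrestricted Problem

Theorem 4 concerns invariant sets of bounded complexity. We now show that both of its conclusions fail without this restriction. The proof uses a scalar version of the feedback in [8].

**Lemma 4.** Let $\dot e=\tilde v+d$ and $\dot{\tilde v}=\tilde u$, with $e(0)=\tilde v(0)=0$ and $|d|\le D$. Let $\delta(t)\ge\delta_0>0$ have Lipschitz constant $L$. Define
$$T(s)=\frac{s}{1-s^2},\qquad\eta=T(e/\delta),\qquad\tilde u=-T(\tilde v+\eta).$$
Then the solution is global, $|e|/\delta$ is uniformly bounded away from $1$, and $|\tilde v|\le D+L+2$. Moreover, $\tilde u$ and $\dot{\tilde u}$ are bounded by polynomials in $D$, $L$ and $1/\delta_0$.

*Proof.* Put $K=1+D+L$. While both arguments of $T$ lie in $(-1,1)$,
$$\delta\,\tfrac{d}{dt}(e/\delta)=-\eta+\big[(\tilde v+\eta)+d-\dot\delta e/\delta\big],$$
and the bracket is at most $K$ in absolute value. Hence $|\eta|\le K$. Since $T'\le2(1+|T|)^2$, we get $|\dot\eta|\le K':=4K(1+K)^2/\delta_0$. The equation $\frac d{dt}(\tilde v+\eta)=\tilde u+\dot\eta$ then gives $|\tilde u|\le K'$ and $|\dot{\tilde u}|\le4K'(1+K')^2$. Neither argument of $T$ approaches $\pm1$, so the solution is global. ∎

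A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking prefixes. The *depth* of a node is its length. We identify sequences computably with natural numbers, so that the root is $0$ and each code is at least as large as the entries of its sequence.

**Theorem 5.** There are a fixed system of decoupled double integrators
$$\dot y=w+d_0,\quad\dot w=u_0,\qquad\dot z=v+d_1,\quad\dot v=u_1,\tag{9}$$
with scalar $y$ and vector $z$, and a fixed rational state $x_0$, with the following property. From any computable tree $\mathcal T$ one can compute an open semialgebraic safe set such that:

(i) for every $D$, some $D$-safe controller for $x_0$ has $\|u\|_\infty\le C(1+D)^C$, with $C$ independent of $D$;

(ii) if $\mathcal T$ has an infinite branch, then $x_0\in\mathscr F$;

(iii) otherwise, no controller for $x_0$ keeps the state in $\mathscr C$ for all bounded disturbances, even if no uniform bounds are required.

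These instances satisfy Assumption 1. The idea is that the speed limit on $w$ can be raised only by irreversible moves. A known bound permits a cheap move to a dead end, whereas an unknown bound forces the controller along an infinite branch.

*Proof.* **Step 1: the safe set.** A *move* is an integer triple $(i,i',\ell)$, whose entries are called its source, target and level. The permitted moves are:

- $(i,i',\ell)$, where $i\in\mathcal T$ has depth $\ell$ and $i'$ is $i$ or a child of $i$;
- $(0,-N,0)$ and $(-N,-N,\ell)$, where $0\le\ell\le N$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [17], every computably enumerable set of triples is the projection of the integer zeros of an effectively obtainable integer polynomial in a fixed number of variables. Let $P_0$ be such a polynomial for the first kind of move. With $Q_1,Q_2$ sums of four squares of further variables, put
$$P=P_0\cdot\big[i^2+\ell^2+(i'+Q_1)^2\big]\cdot\big[(i-i')^2+(\ell-Q_1)^2+(i+\ell+Q_2)^2\big].$$
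Write the variables as $a\in\mathbb R^k$, with $(a_1,a_2,a_3)=(i,i',\ell)$. The integer zeros of $P$ project exactly onto the permitted moves. Moves of the second kind have zeros of size $O(N)$, and $P(0)=0$.

Let $r=\deg P$ and $\epsilon(a)=c(1+\|a\|^2)^{-r}$. Compute a rational $c>0$ so small that $7\cdot3^rc\sqrt k<1/10$ and
$$\max_i|a_i-\tilde a_i|\le7\cdot3^r\epsilon(a)\ \Longrightarrow\ |P(a)-P(\tilde a)|<\tfrac12.\tag{10}$$

Take $z=(\zeta,\omega,a)\in\mathbb C\times\mathbb C^k\times\mathbb R^k$, and split $v$ in the same way. Define $\phi=\arg\zeta$ and
$$\Lambda=\operatorname{Im}\frac{v_\zeta}{\zeta},\qquad\alpha_i=\frac{v_{a_i}}\Lambda,\qquad\beta_i=\frac1\Lambda\operatorname{Im}\frac{v_{\omega_i}}{\omega_i}.$$
Let $A$ be the set of $(z,v)$ satisfying the following conditions, for all $i$ and with $\phi$ read modulo $2\pi$.

- (A1) $\zeta\ne0$, $\omega_i\ne0$, $\Lambda>0$ and $|\alpha_3|<1$.
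- (A2) If $\phi\in[0,\pi]$, then $|\alpha_i|<\epsilon(a)$ and $|\beta_i-2a_i|<\epsilon(a)$.
- (A3) If $\phi\in\{0,\pi\}$, then $|\omega_i-1|<\epsilon(a)$ and $|P(a)|<1/2$.
- (A4) If $\phi\in[\pi,3\pi/2]$, then $|\alpha_2|<1/10$. If $\phi=3\pi/2$, then $|a_1-a_2|<1/10$. If $\phi\in[3\pi/2,2\pi]$, then $|\alpha_1|<1/10$.

Each implication imposes strict inequalities on a closed semialgebraic range of $\zeta$. Hence $A$ is open and semialgebraic. It is also invariant under positive scaling of $v$. Set
$$\mathscr C=\{(y,w,z,v):(z,v)\in A,\ |y|<1,\ |w|<a_3+4\}.$$
At $x_0$ we take $\zeta=\omega_i=1$ and $v_\zeta=\mathrm i$, with all other coordinates zero.

**Step 2: safe trajectories perform moves.** Consider a trajectory in $\mathscr C$ with $d_1=0$. The lifted angle $\phi$ increases strictly. The quantities $\alpha_i$ and $\beta_i$ are the derivatives of $a_i$ and $\arg\omega_i$ with respect to $\phi$.

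Consider a completed half-turn $\phi\in[2\pi j,2\pi j+\pi]$. Let $a^0$ be the initial value of $a$, and let $\epsilon_*$ be the maximum of $\epsilon(a)$ on it. By (A2), $\|a-a^0\|\le1$, so $\epsilon_*\le3^r\epsilon(a^0)$. Again by (A2), the increment of $\arg\omega_i$ is within $(\pi+\pi^2)\epsilon_*$ of $2\pi a_i^0$. By (A3), it is within $\pi\epsilon_*$ of $2\pi n_i$ for an integer $n_i$. Hence, throughout the half-turn,
$$|a_i-n_i|<7\epsilon_*<1/10.$$
By (A3) and (10), the integer $P(n_1,\dots,n_k)$ has absolute value less than $1$, so it is zero. Each completed half-turn therefore performs a permitted move $(n_1,n_2,n_3)$. The first one is $(0,0,0)$.

By (A4), the target of one move and the source of the next differ by less than $(3+\pi)/10$. They are therefore equal. Let $\ell$ be the level of the latest completed move, or $0$ if there is none. The angle has since advanced by at most $2\pi$, so (A1) gives $|w|<\ell+11$.

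If $d_0=D$ on a time interval of length one, the constraint $|y|<1$ forces $|w|>D-2$ somewhere in that interval. Consequently,
$$\text{a move of level greater than }D-13\text{ is completed by the end of the interval.}\tag{11}$$

**Step 3: proof of (iii).** Suppose a controller keeps the state in $\mathscr C$ for all bounded disturbances. Call an integer *visited* if it is the source of a move on some trajectory with $d_1=0$. By (11), moves do occur, so the root is visited.

By causality, we may keep the history up to any move and then apply an arbitrarily large constant $d_0$. By (11), each visited integer can thus be followed by moves of arbitrarily high level. This excludes the integers $-N<0$. It also shows that every visited node has a visited proper descendant. Hence every visited node lies on an infinite branch of $\mathcal T$, which proves (iii).

**Step 4: proof of (ii).** Let $i_0=0,i_1,\dots$ be an infinite branch. We use the waiting moves $(i_\ell,i_\ell,\ell)$ and the advancing moves $(i_\ell,i_{\ell+1},\ell)$. After a waiting move the next move has the same level, and after an advancing move its level is one higher. Fix an integer zero of $P$ for each move, using $0$ for the initial move $(0,0,0)$.

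For consecutive moves with zeros $\mathbf n,\tilde{\mathbf n}$, define a *cycle* $\gamma=(\zeta,\omega,a)$ on $0\le\sigma\le2\pi$ by
$$\zeta=e^{\mathrm i\sigma},\qquad a_i=n_i+\chi_i(\sigma)(\tilde n_i-n_i),\qquad\omega_i=e^{2\mathrm i\sigma a_i(\sigma)}.$$
The $\chi_i$ are fixed smooth monotone steps from $0$ to $1$. The step $\chi_1$ rises inside $(\pi,3\pi/2)$, and $\chi_2$ rises inside $(3\pi/2,2\pi)$. The others rise inside $(\pi,2\pi)$ with slope at most $1/2$. Then $(\gamma,\gamma')\in A$, and consecutive cycles join smoothly.

Only finitely many cycles have levels below a given number. Hence there is a smooth nonincreasing $\Delta:[0,\infty)\to(0,1/2]$ with the following property. For each cycle with levels at most $\mu+1$, every point whose coordinates are within $\Delta(\mu)$ of $(\gamma,\gamma')$ lies in $A$.

Control $(y,w)$ by Lemma 4 with $\delta=1$, and put $\mu(t)=\max_{s\le t}|w(s)|$. Generate vectors $(e,\tilde v)$ by applying Lemma 4 to each component of $d_1$, with $\delta(t)=\Delta(\mu(t))$. Let $\sigma(0)=0$ and define
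$$\dot\sigma=\lambda:=1+2\pi|u_0|+\frac{\|\tilde v\|}{\Delta(\mu)},\qquad z=\gamma(\sigma)+e,\qquad v=\lambda\gamma'(\sigma)+\tilde v.$$
Then $\dot z=v+d_1$, and the initial state is $x_0$. The causal input
$$u_1=\dot\lambda\gamma'+\lambda^2\gamma''+\tilde u\tag{12}$$
produces this trajectory.

It remains to choose the moves. Let $\ell_j$ be the level of move $j$, and let $\mu_j$ be the value of $\mu$ at the start of cycle $j$. At that time, choose move $j+1$ to be advancing if and only if $\ell_{j+1}<\mu_j$. Since $|\dot w|\le\dot\sigma/2\pi$, the value of $\mu$ grows by at most one per cycle. Starting from $\mu_0=\ell_0=\ell_1=0$, induction gives
$$\mu_j\le\ell_{j+2}\le\mu_j+1.$$

The upper bound shows that all levels in use are at most $\mu+1$. The coordinates of $e$ and $\tilde v/\lambda$ are smaller than $\Delta(\mu)$ in absolute value, so $(z,v)\in A$. The lower bound gives $|w|\le\ell_j+3\le a_3+7/2$ during cycle $j$.

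If $\|d\|_\infty\le D$, then $\mu\le D+2$, so only finitely many different cycles occur. Lemma 4 bounds $u_0$ and $\dot u_0$, and then $\tilde v$, $\tilde u$, $\lambda$ and $\dot\lambda$, in terms of $D$. It also keeps $|y|$ uniformly below $1$. Thus (12) is uniformly bounded and the state stays in a compact subset of $\mathscr C$. This proves (ii).

**Step 5: proof of (i).** For known $D$, repeat Step 4 with $N=\lceil D\rceil+3$ and $i_\ell=-N$ for $\ell\ge1$. Levels never exceed $N$, so all moves are permitted. Choose their zeros of size $O(N)$. Then $\gamma'=O(N)$ and $\gamma''=O(N^2)$.

These cycles satisfy the applicable inequalities in (A1)–(A4) with slack at least $N^{-C}$. The functions in those inequalities have Lipschitz constants polynomial in $N$ near the cycles. Moreover, a point at small distance $\Delta$ from $(\gamma,\gamma')$ is within $O(N^2\Delta)$ of the nearby point of that curve with the same $\arg\zeta$. Hence a constant $\Delta=N^{-C'}$ suffices. Lemma 4 and (12) now give a polynomial input bound. ∎

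Let $\operatorname{BB}(e)$ be the longest running time of a halting $e$-state Turing machine on a blank tape. This function eventually exceeds every computable function [18].

**Corollary 2.** Consider system (9) with open semialgebraic safe sets.

(i) Deciding whether $x_0\in\mathscr F$ is $\Sigma^1_1$-hard, even among instances with $x_0\in\mathscr K$. In particular, neither answer always has a finite, algorithmically checkable certificate.

(ii) There is an instance in which polynomial inputs suffice for every known bound and $x_0\in\mathscr F$, but the following holds. Every controller that keeps the state in $\mathscr C$ for all bounded disturbances responds to $d_0\equiv D$, $d_1\equiv0$ with
$$\operatorname*{ess\,sup}_{0\le t\le1}\|u(t)\|\ge\operatorname{BB}(D-13)$$
for every integer $D\ge14$.

*Proof.* Deciding whether a computable tree has an infinite branch is $\Sigma^1_1$-complete [19]. Theorem 5 therefore gives the hardness in (i). A $\Sigma^1_1$-hard set and its complement are not computably enumerable.

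For (ii), let $(s_1,\dots,s_\ell)\in\mathcal T$ if, for each $e\le\ell$, every $e$-state machine that halts within $\ell$ steps does so within $s_e$ steps. This is a computable tree. Its infinite branches are exactly the sequences with $s_e\ge\operatorname{BB}(e)$ for all $e$.

By (11) and Step 3, the controller visits by time $1$ a node of depth greater than $D-13$ on an infinite branch. Thus $a_1$ reaches $\operatorname{BB}(D-13)-1/10$. Since $a_1(0)=\dot a_1(0)=0$, its acceleration must be at least twice this value in essential supremum on $[0,1]$. ∎

**Remark 3.** By Theorem 2, the instance in (ii) has a locally Lipschitz sDRCBF. By Theorem 4, no semialgebraic design contains a schedule from $x_0$ for it.

## V. Examples

**Example 1.** Consider $\dot y=w+d$, $\dot w=u$, with safe set $|y|<1$. For $D\ge0$, let $k=(D+1)^2$ and
$$S_D=\Big\{|y|\le\frac D{D+1},\ \ |w+ky|\le D^2\Big\}.$$
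The input $u=-k(w+d)$ holds $w+ky$ constant. For $|d|\le D$, it keeps the state in $S_D$ with $|u|\le2k^2$. By Lemma 1(ii), applied from each of its points, $S_D$ is $(D,2k^2)$-invariant.

For $D<D'$, the inequality $D^2+(k'-k)D/(D+1)<D'^2$ shows that these sets are strictly nested. They exhaust the safe set. Hence $\Gamma=\min\{D:(y,w)\in S_D\}$ is a semialgebraic sDRCBF on the whole strip. It satisfies $\Gamma\ge|y|/(1-|y|)$, so a reciprocal term of the kind used in [6] arises here from the schedule.

**Example 2.** Return to (2). Safe states with $s<1$ lie in $\mathscr F$, by a shifted and scaled version of Example 1. States with $1<s\le2$ are outside $\mathscr K$, because a large disturbance closes the gap before the speed rule ends. Safe states with $s>2$ lie in $\mathscr K$, but their trajectories must cross the region $1<s\le2$. They survive one application of the operator $\mathscr K(\cdot)$ and are removed by the second.

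## VI. Conclusion

For control-affine systems with unconstrained inputs, uniform safety without a disturbance bound is equivalent to the existence of a self-compensated barrier. For open safe sets and under a rank condition, the largest such domain is a greatest fixed point of the known-bound problem, and one event-triggered feedback serves all of it. Within a semialgebraic design, removing the bound by nesting is decidable and requires only polynomial inputs. In general the question is $\Sigma^1_1$-hard, and the required input can outgrow every computable function. The barriers obtained here need not be smooth, no practical complexity bound is claimed for Theorem 4, and the smallest dimension in which Theorem 5 holds remains open.
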